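# Slack-Tree: Optimal Differentially Private Heavy Hitters over Sliding Windows of Set-Valued Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private heavy-hitter algorithm is commonly asked to report the items of frequency above $\tau$ and to omit those below $\tau/2$, up to an additive error. We show that the factor 2 is a sharp threshold when the data form a sliding window and one protected event may contain many items. For every fixed factor $c\ge1$ in its place, we determine the optimal additive error over large domains, up to polylogarithmic factors. For windows of length $w$ and $2-2^{1-\ell}\le c<2-2^{-\ell}$, it is $w^{1/(2\ell+1)}$ under approximate or concentrated differential privacy and $w^{1/(\ell+1)}$ under pure differential privacy. At $c=2$ it is polylogarithmic. The exponent thus drops at $3/2,\,7/4,\,15/8,\dots$ and is constant in between. The same holds for finding a most frequent item and for estimating the maximum frequency. Our bounds are also tight in the privacy budget, the event size and the number of heavy hitters. Without expiry, every $c>1$ permits polylogarithmic error.

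## 1 Introduction

A service that publishes trending keywords must keep its list current and must protect the people who supply the data. The first requirement is modeled by a window containing the last $w$ events. The second is modeled by differential privacy (DP) of the whole output sequence with respect to any one event.

Wang, Wang, and Chen [23] study this setting with one item per event. Their DPSW-Sketch builds private summaries of prefixes and suffixes of substreams and combines them to answer queries. Their definition of heavy hitters requires reporting the items of frequency at least $\tau+\xi$ and omitting those of frequency below $\tau/2-\xi$. We call the factor 2 the *slack*. With one item per event, slack has little bearing on the cost of privacy, since all frequencies can be released with polylogarithmic error [3].

Events often contain several items, however. The AOL workload of [23] consists of keywords extracted from search queries, so its guarantee is stated per keyword. One would rather protect an entire query, session or document. If an event has up to $s$ items, the noise in private counters grows with $\sqrt s$. On a static dataset, or on a stream where nothing expires, private selection finds a few heavy hitters without this loss. This raises our question: *how much slack is needed to avoid the loss on a sliding window, and what does a smaller slack buy?*

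**Our Contributions.** The table gives the answer for events of unrestricted size, a constant privacy budget and a constant number of heavy hitters. Each entry is the optimal additive error up to polylogarithmic factors.

| Slack $c$ | $[1,\frac32)$ | $[\frac32,\frac74)$ | $[\frac74,\frac{15}8)$ | $[2-2^{1-\ell},\,2-2^{-\ell})$ | $[2,\infty)$ |
|---|---|---|---|---|---|
| Approximate or concentrated DP | $w^{1/3}$ | $w^{1/5}$ | $w^{1/7}$ | $w^{1/(2\ell+1)}$ | $1$ |
| Pure DP | $w^{1/2}$ | $w^{1/3}$ | $w^{1/4}$ | $w^{1/(\ell+1)}$ | $1$ |

- We give a framework, Slack-Tree, that attains these bounds, including at the breakpoints (Theorem 5). It applies the prefix–suffix division recursively to the *two ends* of the window, leaving out the middle. Each level halves the weight of the part that remains unexamined.
- We prove matching lower bounds for all mechanisms (Theorem 9). They hold even if memory is unlimited, the stream is known in advance, and each answer need only be correct with probability $2/3$.

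## 2 Related Work

Private heavy hitters over sliding windows were studied in [8, 22, 2, 23], with one item per event and an emphasis on space. Tree counters [10, 9] and their window version [3] apply to set-valued events at a cost polynomial in $s$. Cardoso and Rogers [7] consider continual selection with set-valued events that do not expire.

The closest results also concern streams without expiry. Jain, Raskhodnikova, Sivakumar, and Smith [16] showed that releasing or selecting the maximum frequency over $n$ steps has purely additive error $\tilde\Theta(n^{1/3})$, or $\tilde\Theta(\sqrt n)$ under pure DP. Li, Wang, and Ye [18] showed that any constant slack $c>1$ reduces this to a polylogarithm. Their algorithm, like the general transformations in [14, 15], applies the sparse vector technique to a monotone statistic. As noted in [15], this argument does not directly apply to windows. Multiplicative error also helps for distinct elements and $F_2$ under deletions [1].

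Epasto et al. [13] made smooth histograms [4] private, but the maximum frequency lacks the smoothness needed for a factor below 2. Without privacy, Krauthgamer and Reitblat [17] obtain factors slightly above 2 for subadditive functions in small space. The easy case $c>2$ of our result rests on the same subadditivity.

The one-level case of our lower bound adapts the sequential embedding of [16]. Lemma 6 is a standard fingerprinting argument [21, 6, 12], and hiding constant columns among fingerprinting columns appears in [6, 20]. To our knowledge, the recursive decomposition, the matching multilevel instance and the resulting trade-off are new.

## 3 Preliminaries

A stream is a sequence $S=(a_1,\dots,a_n)$ of *events*, fixed in advance. Each event is a set of at most $s$ items from a domain $\mathcal E$ of size $m$. Put $a_r=\emptyset$ for $r\le0$. Intervals of indices contain integers only, and $[p]=[1,p]$. For a set $A$ of indices, let
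$$f_e(A)=|\{r\in A:e\in a_r\}|,\qquad g(A)=\max_{e\in\mathcal E}f_e(A).$$
The window at time $t$ is $W_t=[t-w+1,t]$, where $w\ge2$.

**Privacy Definition.** Two streams are neighbors if they differ in one event. Both $f_e(A)$ and $g(A)$ have sensitivity 1, whatever the value of $s$. Let $\mathcal M(S)$ be the entire output sequence of a mechanism.

The mechanism is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(S)\in O]\le e^\varepsilon\Pr[\mathcal M(S')\in O]+\delta$ for all neighbors $S,S'$ and all output sets $O$. It is $\varepsilon$-DP if this holds with $\delta=0$. It is $\rho$-zCDP if the Rényi divergence of each order $\alpha>1$ between the two output distributions is at most $\rho\alpha$.

We assume $\varepsilon,\rho\in(0,1]$ and $\delta\le1/w$. We treat the three notions together through a function $\lambda$, which satisfies $\lambda(d)=d^\beta\lambda(1)$.

| Notion | $\varepsilon$-DP | $\rho$-zCDP | $(\varepsilon,\delta)$-DP, $\delta>0$ |
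|---|---|---|---|
| $\lambda(d)$ | $d/\varepsilon$ | $\sqrt{d/\rho}$ | $\sqrt d/\varepsilon$ |
| $\beta$ | $1$ | $1/2$ | $1/2$ |

We use the following facts [11, 5].

- The parameters of pure DP and of zCDP add under adaptive composition.
- For inputs differing in $k$ events, they become $k\varepsilon$ and $k^2\rho$. These numbers also bound the KL divergence.
- $\varepsilon$-DP implies $(\varepsilon^2/2)$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

**Private Primitives.** Each of the following is $\varepsilon_0$-DP for queries of sensitivity 1 [11, 19]. With $\Delta=\frac8{\varepsilon_0}\ln\frac{2mw}{\eta_0}$, each has the stated property with probability at least $1-\eta_0$. We then say that the call *succeeds*.

- $\mathsf{Est}(q)$, the Laplace mechanism, returns a value within $\Delta$ of $q$.
- $\mathsf{Pick}(A,\mathcal F)$, the exponential mechanism, returns $e\in\mathcal F$ with $f_e(A)\ge\max_{e'\in\mathcal F}f_{e'}(A)-\Delta$.
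- $\mathsf{Scan}$, the AboveThreshold mechanism with threshold $\theta$, reads at most $w$ queries in order and may stop at one of them. Every query that it passes is at most $\theta+\Delta$. A query at which it stops is at least $\theta-\Delta$.

**Problem Formulation.** Fix a slack $c\ge1$, an error $\xi\ge0$ and a failure probability $\eta$.

**Definition 1 (Heavy hitters).** Let $\tau\in(0,w)$ and $h\in[m]$. An item $e$ is *heavy* at time $t$ if $f_e(W_t)\ge\tau+\xi$, and *light* if $f_e(W_t)<\tau/c-\xi$. At each time when at most $h$ items are not light, the output must, with probability at least $1-\eta$, contain every heavy item and no light item. An error is *attainable* if it can be achieved for every $\tau$.

For $c=2$ and $\tau=\gamma w$, these are the two thresholds of [23]. The parameter $h$ is needed because large events can make arbitrarily many items frequent. Privacy is required on all streams, regardless of $h$.

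**Definition 2 (Top item and maximum frequency).** At each time $t$, with probability at least $1-\eta$, the *top-item* task requires an item $\hat e$ with $f_{\hat e}(W_t)\ge g(W_t)/c-\xi$. The *maximum-frequency* task requires a number $\hat g$ with $g(W_t)/c-\xi\le\hat g\le g(W_t)+\xi$. For these two tasks we set $h=1$.

For $c<2$, let $\ell\ge1$ be the integer with $2-2^{1-\ell}\le c<2-2^{-\ell}$. We will show that the optimal error of all three tasks is $\tilde\Theta(\xi^*)$, where
$$
\xi^*=\min\{w,\ \lambda(s),\ \Lambda\},\qquad
\Lambda=\begin{cases}\lambda(h)\,\big(w/\lambda(h)\big)^{\beta/(\ell+\beta)}&\text{if }c<2,\\ \lambda(h)&\text{if }c\ge2.\end{cases}
\tag{1}
$$
Implicit constants may depend on $c$. Tildes hide factors polylogarithmic in $m$, $w$, $1/\eta$ and, for approximate DP, $1/\delta$. For $c<2$ we also write $x=(w/\lambda(h))^{1/(\ell+\beta)}$, so that
$$\Lambda=\lambda(hx)=w/x^\ell.\tag{2}$$

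## 4 The Slack-Tree Framework

Section 4.1 describes the framework, and Section 4.2 proves its privacy and accuracy.

### 4.1 Algorithm Description

**Block Structure.** Suppose that $c<2$, and fix an integer $N\ge1$. Divide time into *epochs* of length $w$, which form level $\ell$. For $i=\ell,\dots,1$, cut each level-$i$ interval, of length $L$ say, into at most $N$ level-$(i-1)$ intervals of length at most $\lceil L/N\rceil$. The intervals at levels $0,\dots,\ell-1$ are called *blocks*. Those at level 0 have length at most $b=\lceil w/N^\ell\rceil$.

For a block or epoch $J=[j_1,j_2]$ and a time $t\in J$, define
$$\mathrm{In}(J,t)=[j_1,t],\qquad \mathrm{Out}(J,t)=[t-w+1,\,j_2-w].$$
The first set indexes the events that have entered the window during $J$. The second indexes those that will still leave it during $J$. Their union $R(J,t)\subseteq W_t$ has size $|J|$, and it equals $W_t$ when $J$ is an epoch.

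If the block $J$ has parent $J^+=[j_1^+,j_2^+]$, its *core* is
$$C(J)=[j_1^+,j_1-1]\cup[j_2-w+1,\,j_2^+-w].$$
For every $t\in J$, the set $R(J^+,t)$ is the disjoint union of $C(J)$, $\mathrm{In}(J,t)$ and $\mathrm{Out}(J,t)$. The block examines the sets
$$U_t^J=C(J)\cup\mathrm{In}(J,t),\qquad V_t^J=C(J)\cup\mathrm{Out}(J,t).$$
Both are subsets of $W_t$. As $t$ runs through $J$, the first grows and the second shrinks. The events of all the sets $V_t^J$ are known when $J$ begins. These two chains play the role of the two checkpoint lists of [23].

For $c\ge2$ it suffices to treat $c=2$. In that case the only blocks are the epochs, their cores are empty, and we read $\ell=N=1$ and $b=0$ in the rest of this section.

**Block Procedures.** For heavy hitters, each block runs Algorithm 1 twice. It runs online on the chain $U_t^J$. It also runs at the start of $J$ on the chain $V_t^J$, taken in reverse order of time.

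> **Algorithm 1 (Collect).** Input: a chain $A_1\subseteq\dots\subseteq A_L$.
>
> 1. Set $\mathcal L\gets\emptyset$ and $j\gets1$.
> 2. While $|\mathcal L|<h$, run $\mathsf{Scan}$ with threshold $\tau/c$ on $\max_{e\notin\mathcal L}f_e(A_i)$ for $i=j,\dots,L$. If it does not stop, leave the loop. Otherwise set $j$ to the stopping index, and add $\mathsf{Pick}(A_j,\mathcal E\setminus\mathcal L)$ to $\mathcal L$ with label $j$.
> 3. The *list of $A_i$* consists of the items with labels at most $i$.

The tasks of Definition 2 have no given threshold. Trying geometrically spaced thresholds would lose a small factor and miss the breakpoints. Instead, each block runs Algorithm 2, which keeps up with the average
$$\mu_t=\tfrac12\big(g(U_t)+g(V_t)\big)$$
without any multiplicative loss. We omit the superscript $J$ when it is clear.

> **Algorithm 2 (Follow).** The block is processed in phases, the first starting at $j_1$. A phase starting at $t_0$ proceeds as follows.
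>
> 1. Set $\hat u\gets\mathsf{Est}(g(U_{t_0}))$ and $\hat v\gets\mathsf{Est}(g(V_{t_0}))$.
> 2. If $\hat u\ge\hat v$, the phase is *forward*. Set $\hat g\gets\hat u$, $t'\gets j_2$ and $\hat e\gets\mathsf{Pick}(U_{t_0},\mathcal E)$.
> 3. Otherwise the phase is *backward*. Set $\hat g\gets(\hat u+2\hat v)/3$. Run $\mathsf{Scan}$ with threshold $\hat g-3\Delta$ on $g(V_t)$ for $t=j_2,j_2-1,\dots,t_0+1$. Let $t'$ be its stopping time, or $t_0$ if it does not stop. Set $\hat e\gets\mathsf{Pick}(V_{t'},\mathcal E)$.
> 4. Report $(\hat e,\hat g)$ at time $t_0$. Run $\mathsf{Scan}$ online with threshold $\hat g+4\Delta$ on $\mu_t$ for $t=t_0+1,\dots,t'$, and report the same pair at each time that it passes.
> 5. The next phase starts where this scan stops, or at $t'+1$ if it does not stop, provided that this time lies in $J$.
>
> After $K=\lceil3\log_2(w+3)\rceil+2$ phases, report a fixed pair for the rest of $J$.

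**Query Processing.** Each time $t$ lies in $\ell$ blocks. For heavy hitters, output the union of the lists of $U_t^J$ and $V_t^J$ over these blocks. For the other tasks, output the reported pair with the largest $\hat g$.

Put $Q=10\ell NhK$. Under pure DP and zCDP, all calls use $\varepsilon_0=1/\lambda(Q)$ and $\eta_0=\eta/Q$. For $(\varepsilon,\delta)$-DP, we use the zCDP version with $\rho=\varepsilon^2/(16\ln(1/\delta))$. In every case $\Delta\ge1$.

### 4.2 Theoretical Analysis

We begin with privacy.

**Lemma 1.** Slack-Tree satisfies the chosen privacy notion on streams of any length.

*Proof.* A block reads $a_r$ only if $r$ or $r+w$ lies in its parent, or in the block itself when $c=2$. Thus at most $2\ell N$ blocks read $a_r$. Each makes at most $\max\{4h,5K\}$ calls, for a total of at most $Q$.

Different runs of Algorithms 1 and 2 are independent, and the calls within one run are sequential. Composition gives $Q\varepsilon_0=\varepsilon$ under pure DP and $Q\varepsilon_0^2/2\le\rho$ under zCDP. Finally, our choice of $\rho$ for approximate DP satisfies $\rho+2\sqrt{\rho\ln(1/\delta)}\le\varepsilon$. ∎

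The next lemma is the source of the breakpoints.

**Lemma 2.** For every item $e$ and time $t$,
$$f_e(W_t)\le c\cdot\max_{\text{blocks }J\ni t}\frac{f_e(U_t^J)+f_e(V_t^J)}2+b.$$

*Proof.* For $c=2$, the sets $U_t^J$ and $V_t^J$ partition $W_t$. For $c<2$, let $J_i$ be the level-$i$ interval containing $t$. Put $R_i=R(J_i,t)$, and let $M$ be the maximum in the statement.

Every index of $R_{i+1}$ lies in exactly two of its three subsets $U_t^{J_i}$, $V_t^{J_i}$ and $R_i$. Hence
$$f_e(R_{i+1})=\frac{f_e(U_t^{J_i})+f_e(V_t^{J_i})}2+\frac{f_e(R_i)}2\le M+\frac{f_e(R_i)}2.$$
Since $R_\ell=W_t$ and $|R_0|\le b$, iteration gives $f_e(W_t)\le(2-2^{1-\ell})M+2^{-\ell}b$. ∎

Next, we analyze the two block procedures.

**Lemma 3.** Suppose that all calls in Algorithm 1 succeed. Every item in the list of $A_i$ has $f_e(A_i)\ge\tau/c-2\Delta$. If this list has fewer than $h$ items, every item outside it has $f_e(A_i)\le\tau/c+\Delta$.

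*Proof.* An item with label $j\le i$ was picked when the maximum remaining frequency in $A_j$ was at least $\tau/c-\Delta$. Since $A_j\subseteq A_i$, this proves the first claim.

For the second, consider the scan started when $\mathcal L$ equals the list of $A_i$. It starts at an index at most $i$. It must pass $i$, because otherwise another item would receive a label at most $i$. ∎

**Lemma 4.** Suppose that all calls in Algorithm 2 succeed. Then $K$ phases suffice to cover $J$, and the pair reported at each $t\in J$ satisfies
$$\mu_t-5\Delta\le\hat g\le f_{\hat e}(W_t)+5\Delta.$$

*Proof.* We first check the inequalities within a phase. In both kinds of phase, $\hat g\ge(\hat u+\hat v)/2\ge\mu_{t_0}-\Delta$. At later times the online scan has passed $\mu_t$, so $\mu_t\le\hat g+5\Delta$.

In a forward phase, $U_{t_0}\subseteq W_t$, so $f_{\hat e}(W_t)\ge g(U_{t_0})-\Delta\ge\hat g-2\Delta$. In a backward phase, $g(V_{t'})\ge\hat g-4\Delta$. This follows from the stopping guarantee if $t'>t_0$, and from $\hat v>\hat g$ if $t'=t_0$. Since $V_{t'}\subseteq W_t$ for $t_0\le t\le t'$, we get $f_{\hat e}(W_t)\ge\hat g-5\Delta$.

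To count phases, let $D_t=g(U_t)-g(V_t)$. This quantity is nondecreasing and has absolute value at most $w$. Consider a phase that starts at $t_0$ and after which Step 5 gives a time $t_1\in J$. If the online scan stopped at $t_1$, then $\mu_{t_1}\ge\hat g+3\Delta$, and therefore
$$D_{t_1}=2\mu_{t_1}-2g(V_{t_1})\ge2\big(\hat g-g(V_{t_0})\big)+6\Delta.\tag{3}$$

*Forward phases.* Here $D_{t_0}\ge-2\Delta$, and the online scan must have stopped. Since $\hat g\ge g(U_{t_0})-\Delta$, Eq. (3) gives $D_{t_1}\ge2D_{t_0}+4\Delta$. Thus $D_t+3\Delta$ is at least $\Delta$ at $t_0$ and at least doubles by $t_1$. It never exceeds $(w+3)\Delta$, so there are at most $\log_2(w+3)$ such phases.

*Backward phases.* Here $D_{t_0}<2\Delta$ and $|\hat g-g(V_{t_0})-D_{t_0}/3|\le\Delta$. If the online scan stopped, Eq. (3) gives $D_{t_1}\ge\frac23D_{t_0}+4\Delta$. Otherwise the scan in Step 3 passed $t_1=t'+1$. Then $g(V_{t_1})\le\hat g-2\Delta$, and
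$$D_{t_1}\ge g(U_{t_0})-\hat g+2\Delta\ge\tfrac23D_{t_0}+\Delta.$$
In either case $3\Delta-D_{t_1}\le\frac23(3\Delta-D_{t_0})$. The nonincreasing quantity $3\Delta-D_t$ is at most $(w+3)\Delta$, and it exceeds $\Delta$ whenever a backward phase starts. So there are at most $1+\log_{3/2}(w+3)$ such phases.

Together with the final phase, the total is at most $K$. ∎

The guarantees of the framework are summarized as follows.

**Theorem 5.** For every fixed $c\ge1$ and each of the three privacy notions, the tasks of Definitions 1 and 2 can be solved online with error $\tilde O(\xi^*)$.

*Proof.* Fix $t$. The blocks containing $t$ make at most $Q$ calls, so all of these succeed with probability at least $1-\eta$. Assume that they do. We show that Slack-Tree has error $\xi=10\Delta+b$.

By Lemma 3, no listed item is light. If some list has $h$ items and at most $h$ items are not light, that list contains every heavy item. If no list has $h$ items, Lemmas 2 and 3 show that an unreported item has frequency at most $c(\tau/c+\Delta)+b<\tau+\xi$.

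For Definition 2, apply Lemma 2 to a most frequent item and then use Lemma 4. The output pair satisfies
$$g(W_t)\le c(\hat g+5\Delta)+b,\qquad \hat g\le f_{\hat e}(W_t)+5\Delta\le g(W_t)+5\Delta,$$
which gives both guarantees.

The error is therefore $\tilde O(\lambda(h))$ for $c\ge2$, and $\tilde O(\lambda(hN)+w/N^\ell)$ for $c<2$. If $x\ge1$, take $N=\lceil x\rceil$, which gives $\tilde O(\Lambda)$ by Eq. (2). If $x<1$, then $\Lambda>w$, and this term does not attain the minimum in Eq. (1).

The other two terms are standard. A constant output has error $w$. For $\lambda(s)$, release a noisy count of each item on each dyadic interval of length at most $w$ [10, 9, 3]. One event changes $O(s\log w)$ counts by 1, so Laplace or Gaussian noise of scale $\tilde O(\lambda(s))$ suffices. Each window is a disjoint union of $O(\log w)$ such intervals. All its frequencies are then known within $\tilde O(\lambda(s))$, which solves all three tasks. ∎

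**Comparison with Existing Methods.** Tree counters, together with the periodic recomputation of [16] applied to windows, give error $\tilde O(\min\{\sqrt s,w^{1/3}\})$ under approximate DP with constant $\varepsilon$ and $h$. Theorem 5 improves the exponent of $w$ for every $c\ge3/2$. Theorem 9 below shows that no improvement is possible for $c<3/2$. For $c>2$, a polylogarithmic bound also follows by applying monotone trackers [14, 18] to a prefix and a suffix.

Without expiry, Algorithm 1 alone finds heavy hitters with $c=1$ and error $\lambda(h)$ times a polylogarithm. The other two tasks then have polylogarithmic error for every $c>1$ [18]. The polynomial errors for $1<c<2$ are therefore caused by expiry.

## 5 Lower Bounds

We construct streams on which the halving in Lemma 2 is tight. They contain a target item whose frequency is either $k$ or $(2-2^{-\ell})k$, and no private mechanism can tell which.

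### 5.1 Hiding One Column

We write $\mathrm{TV}$ for total variation distance, and take $\delta=0$ under pure DP and zCDP.

**Lemma 6.** For each privacy notion and each $k\ge1$, there is a distribution $\mathcal D_k$ on $\{0,1\}^k$ with the following property. Let $\mathcal A$ be a mechanism on binary $k\times d$ matrices that is private with respect to changing a row. Let $P_v^0$ and $P_v^1$ be its output distributions when column $v$ is all zeros or all ones, respectively, and the other columns are independent draws from $\mathcal D_k$. Then
$$\frac1d\sum_{v=1}^d\mathrm{TV}(P_v^0,P_v^1)\le3\sqrt\sigma,\qquad\text{where }\sigma=\frac k{\lambda(d)}+k\delta.$$

*Proof.* Write $T_v=\mathrm{TV}(P_v^0,P_v^1)$, and let $\bar T$ be their average. Let $X$ have independent columns from $\mathcal D_k$, and put $Y=\mathcal A(X)$.

*Pure DP and zCDP.* Let $\mathcal D_k$ be uniform on $\{0^k,1^k\}$. By group privacy and convexity of KL divergence, the mutual information $I(X;Y)$ is at most $k\varepsilon$ or $k^2\rho$, respectively. Independence of the columns $X_v$ and Pinsker's inequality give
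$$I(X;Y)\ge\sum_vI(X_v;Y)\ge\tfrac12\sum_vT_v^2\ge\tfrac d2\bar T^2.$$
Hence $\bar T\le\sqrt{2\sigma}$ under pure DP and $\bar T\le\sqrt2\,\sigma$ under zCDP.

*Approximate DP.* To draw column $v$, sample $\theta_v\in(0,1)$ with density $1/(\pi\sqrt{\theta(1-\theta)})$. Then sample its entries independently with mean $\theta_v$. Put
$$Z_{rv}=\frac{X_{rv}-\theta_v}{\sqrt{\theta_v(1-\theta_v)}}.$$
Let $\phi_v$ be the indicator of an output set on which $P_v^1-P_v^0$ equals $T_v$. The polynomial $F_v(\theta)=\mathbb E[\phi_v(Y)\mid\theta_v=\theta]$ has derivative
$$F_v'(\theta)=\frac{\mathbb E\big[\phi_v(Y)\sum_r(X_{rv}-\theta)\mid\theta_v=\theta\big]}{\theta(1-\theta)}.$$
Integrating from 0 to 1 gives
$$T_v=F_v(1)-F_v(0)=\pi\sum_{r=1}^k\mathbb E[\phi_v(Y)Z_{rv}].\tag{4}$$

Fix a row $r$, and put $\Phi(y)=\sum_v\phi_v(y)Z_{rv}$. Let $Y'$ be the output of $\mathcal A$ when row $r$ is replaced by zeros. Condition on $X$ and the $\theta_v$, apply privacy to the positive and negative parts of $\Phi$, and then average. As both parts are bounded by $\sum_v|Z_{rv}|$, we obtain
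$$\mathbb E\,\Phi(Y)\le\mathbb E\,\Phi(Y')+(e^\varepsilon-1)\,\mathbb E|\Phi(Y')|+2\delta\sum_v\mathbb E|Z_{rv}|.$$
Given $Y'$ and the $\theta_v$, the variables $Z_{r1},\dots,Z_{rd}$ are independent with mean 0 and variance 1. The right side is therefore at most $2\varepsilon\sqrt d+2\delta d$. Summing over $r$ and using Eq. (4) gives $\bar T\le2\pi\sigma$.

Since also $\bar T\le1$, in all three cases $\bar T\le\sqrt{2\pi\sigma}\le3\sqrt\sigma$. ∎

### 5.2 The Hard Streams

Let $c<2$ and $\kappa=10^{-4}$. Take integers $N\ge2$ and $p\ge1$, and a positive multiple $k$ of $2^{\ell+1}$, such that
$$p\le\lceil h/\ell\rceil,\qquad Np\le s,\qquad k\le\kappa\min\{\lambda(Np),\ w/N^\ell\}.\tag{5}$$

**Positions.** Take a complete $N$-ary tree with leaves at level 0 and root at level $\ell$. A node at level $i$ will own $k_i=k/2^i$ events.

Traverse the tree depth first and hand out the integers $1,2,\dots$ in order. A level-$i$ node receives $k_i/2$ *opening* integers when it is entered and $k_i/2$ *closing* integers when it is left. At most $2kN^\ell\le w$ integers are used. The node owns event $a_{w+r}$ for each of its opening integers $r$, and event $a_r$ for each of its closing integers $r$. All other events are empty.

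For a leaf $j$, let $t_j$ be $w$ plus its last opening integer. For $r\in[w]$, the window $W_{t_j}$ contains $w+r$ if $r\le t_j-w$, and contains $r$ otherwise. This gives the following property.

> **(P)** The window $W_{t_j}$ contains all events of $j$ and of its ancestors, and exactly half of the events of every other node.

**Pointers.** Give the leaves disjoint item sets $\mathcal E_j$ of size $2p$. This uses $2pN^\ell\le hw$ items. Each node $u$ has $p$ *slots* $(u,1),\dots,(u,p)$.

Independently at each node, choose a uniformly random injection $\psi$ on its slots. At a leaf $j$, it maps into $\mathcal E_j$. At an internal node, it maps into the $Np$ slots of the children. Following these pointers from a slot leads to an item, called the *item of the slot*. The $p$ distinct items of the slots of $u$ are the *champions* of $u$. A champion of $u$ is also a champion of every node on the path from $u$ to its leaf.

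Let $z_\ell$ be the first slot of the root, and put $z_{i-1}=\psi(z_i)$ for $i\in[\ell]$. Let $u_i$ be the node of $z_i$. The *target* is $e^*=\psi(z_0)$, and the query time is $t^*=t_{u_0}$. Note that $e^*$ determines $t^*$.

**Events.** Every event of a leaf $j$ equals $\mathcal E_j$. Each internal node $u$, at level $i$ say, independently draws a $k_i\times Np$ matrix $X_u$ with independent columns from $\mathcal D_{k_i}$. The columns are indexed by the slots of its children.

The node then overwrites with ones the $p$ columns to which its slots point. Its $r$-th event consists of the items of the columns that have a one in row $r$. All events have at most $Np\le s$ items. Call the resulting random stream $S^{(\ell)}$.

For $0\le i<\ell$, define $S^{(i)}$ in the same way, except that for every $i'>i$, column $z_{i'-1}$ of $u_{i'}$ is overwritten with zeros. Thus $S^{(i)}$ is obtained by removing the target from the levels above $i$.

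### 5.3 Analysis

**Lemma 7.** At time $t^*$, the target has frequency $(2-2^{-\ell})k$ in $S^{(\ell)}$ and frequency $k$ in $S^{(0)}$. In both streams, at most $h-1$ other items have frequency greater than $k$.

*Proof.* In $S^{(\ell)}$, the target occurs exactly in the events of $u_0,\dots,u_\ell$. In $S^{(0)}$, it occurs exactly in those of $u_0$. Property (P) gives the two frequencies.

Any item $e\in\mathcal E_j$ occurs only in events of $j$ and its ancestors. Let $u_i$ be the lowest common ancestor of $j$ and $u_0$. If $e$ occurs at no level above $i$, then (P) gives
$$f_e(W_{t^*})\le k_i+\frac12\sum_{i'<i}k_{i'}=2^{-i}k+(1-2^{-i})k=k.$$
Otherwise $i<\ell$, and $e$ is a champion of $u_i$. Each of $u_0,\dots,u_{\ell-1}$ has $p-1$ champions other than $e^*$, and $\ell(p-1)\le h-1$. ∎

The target is removed from the top of the tree downward. Once it is absent from the higher levels, those levels no longer reveal which column represents it at the current level.

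**Lemma 8.** For every private mechanism $\mathcal M$, the distributions of $(e^*,\mathcal M(S^{(\ell)}))$ and $(e^*,\mathcal M(S^{(0)}))$ have total variation distance less than $1/6$.

*Proof.* Fix $i\in[\ell]$, and compare $S^{(i)}$ with $S^{(i-1)}$. Condition on the pointers above level $i$, which determine $z_i$ and $u_i$. Condition further on all remaining pointers except $\psi(z_i)$, and on all matrices except $X_{u_i}$.

Call a column of $u_i$ *free* if none of the other $p-1$ slots of $u_i$ points to it. There are $d=Np-p+1\ge Np/2$ free columns. The column $z_{i-1}=\psi(z_i)$ is uniform among them and independent of $X_{u_i}$.

We claim that the conditioning fixes every event not owned by $u_i$, identically in the two streams. By injectivity, the only slots whose items depend on $\psi(z_i)$ are $z_i,\dots,z_\ell$. The last of these indexes no column, and the others index columns that are zero in both streams. Moreover, each other internal node at level at most $i$ sets all the columns it points to to ones, whether or not it lies on the target's path. This proves the claim.

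The items of the columns of $u_i$ are also fixed. We may therefore regard $\mathcal M$ as a mechanism $\mathcal A$ on the $k_i\times d$ matrix of free columns. Changing a row changes one event, so $\mathcal A$ is private. Given $z_{i-1}=v$, the target is determined, and the output has distribution $P_v^1$ on $S^{(i)}$ and $P_v^0$ on $S^{(i-1)}$.

By Eq. (5) and $\delta\le1/w$, we have $k_i/\lambda(d)+k_i\delta\le3\kappa2^{-i}$. Lemma 6 bounds the conditional distance between the two joint distributions by $3\sqrt{3\kappa}\,2^{-i/2}$. The bound persists after averaging over the conditioning. Summing over $i$ gives at most $3\sqrt{3\kappa}/(\sqrt2-1)<0.13$. ∎

**Theorem 9.** Fix $c\ge1$ and one of the three privacy notions. Suppose that $s\ge2$, $m\ge hw$ and $n\ge2w$, and that $\xi^*$ exceeds a constant depending only on $c$. Then each task of Definitions 1 and 2, with $\eta=1/3$, requires error $\Omega(\xi^*)$. This holds even for mechanisms that receive the whole stream in advance.

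*Proof.* Suppose first that $c<2$.

*Choice of parameters.* With $x$ as in Eq. (2), set
$$p=\min\{\lceil h/\ell\rceil,\lfloor s/2\rfloor\},\qquad N=\max\{2,\lfloor\min\{x,s/p\}\rfloor\}.$$
Then $Np\le s$. If $p=\lfloor s/2\rfloor$, then $Np\ge s/2$. Otherwise $p\ge h/\ell$ and $N\ge\frac12\min\{x,s/p\}$. In both cases $Np\ge\min\{hx,s\}/(2\ell)$, so $\lambda(Np)\ge\xi^*/2^\ell$.

Also $N\le\max\{2,x\}$, so $w/N^\ell\ge\xi^*/2^\ell$. Let $k$ be the largest multiple of $2^{\ell+1}$ not exceeding $\kappa\xi^*/2^\ell$. Then Eq. (5) holds and $k=\Omega(\xi^*)$.

*Distinguishing the streams.* Put $\nu=2-2^{-\ell}-c>0$, and suppose that a private mechanism has error $\xi\le\nu k/4$. In $S^{(\ell)}$, the target has frequency $(c+\nu)k$ at time $t^*$. For each task, we use Lemma 7 to give a test on $e^*$ and the output at time $t^*$ that contradicts Lemma 8.

- **Heavy hitters.** Take $\tau=(c+\nu/2)k$. Then $\tau/c-\xi>k$ and $\tau+\xi\le(c+\nu)k$. At most $h$ items are not light in either stream. The target is heavy in $S^{(\ell)}$ and light in $S^{(0)}$. It is therefore reported with probability at least $2/3$ in the former and at most $1/3$ in the latter.
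- **Maximum frequency.** Here $h=p=1$. A correct answer exceeds $k+\xi$ on $S^{(\ell)}$, because $(c+\nu)k/c-\xi>k+\xi$. A correct answer on $S^{(0)}$ is at most $k+\xi$. The probabilities of $\hat g>k+\xi$ thus differ by at least $1/3$.
- **Top item.** Again $h=p=1$. On $S^{(\ell)}$, the target is the only correct answer, so $\Pr[\hat e=e^*]\ge2/3$. The stream $S^{(0)}$ does not depend on which of the two items of $\mathcal E_{u_0}$ is $\psi(z_0)$. On that stream, $\Pr[\hat e=e^*]\le1/2$.

Hence $\xi>\nu k/4=\Omega(\xi^*)$.

For $c\ge2$, the usual static argument suffices. Put $d=\min\{s,h\}$ and $k=\lfloor\kappa\xi^*\rfloor$. Let the first $k$ events be the rows of a matrix as in Lemma 6, with each column representing a random one of its own two items. Let $e^*$ be the item of a uniformly random column, and set that column to all ones or all zeros.

By Lemma 6, the two joint distributions of target and output are within $3\sqrt{2\kappa}<1/6$. At time $k$, the target has frequency $k$ or $0$, and at most $h$ items have occurred. If $\xi<k/(2c)$, the three tests are whether $e^*$ is reported at threshold $\tau=k/2$, whether $\hat g>\xi$, and whether $\hat e=e^*$. As above, each separates the two cases by at least $1/6$, a contradiction. ∎

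## 6 Conclusion

We determined how multiplicative slack trades against additive error for private heavy hitters, top items and maximum frequencies over sliding windows of set-valued events. The factor 2 in the definition used by DPSW-Sketch is the least fixed slack that permits polylogarithmic error for events of arbitrary size. Below it, the optimal exponent changes exactly at the points $2-2^{-\ell}$.

Several questions remain. Slack-Tree stores the current window, and we have not optimized its memory or evaluated it experimentally. Our bounds match only up to polylogarithmic factors. The lower bound assumes $m\ge hw$, and the optimal error for much smaller domains is open.
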